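# Generalization error and sample complexity of least-squares boosting at every learning rate, with a comparison to Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting is almost always run with a learning rate, yet existing error bounds do not say how that rate affects the best attainable accuracy. We answer this question for least-squares boosting in Gaussian regression with many more features than observations. Features may be correlated within groups, and the signal need not be sparse or consistently estimable. For every fixed learning rate, we find the limiting generalization error along the whole boosting path. Its minimum solves a scalar fixed-point equation. It follows that noiseless recovery of $s$ active groups out of $p$ has a sharp threshold at $n=2\Gamma s\log(p/s)$, with an explicit constant $\Gamma$. With uncorrelated features and optimal stopping, shrinkage does not help, and boosting is at least as accurate as the best-tuned Lasso. With correlated features, halving the learning rate can reduce the required sample size by an arbitrarily large factor.

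## 1 Introduction

Boosting is one of the standard methods of prediction with high-dimensional data. Consider the regression model
$$Y=X\beta+\text{noise}.$$
In each round, least-squares boosting finds the feature most correlated with the residual, regresses the residual on it, and adds a fraction $\nu\in(0,1]$ of the fit to the model (Friedman, 2001; Bühlmann and Yu, 2003). The fraction $\nu$ is the learning rate. The case $\nu=1$ is the matching pursuit of Mallat and Zhang (1993), and taking $\nu<1$ is called shrinkage.

Friedman (2001) finds in experiments that shrinkage lowers the error of the optimally stopped model. Efron et al. (2004) relate the limit $\nu\to0$ to Lasso. Bühlmann (2006) proves consistency in high dimensions, Luo and Spindler (2016) derive rates, and Freund et al. (2017) give optimization guarantees. These guarantees are upper bounds, so they cannot rank two learning rates or rank boosting against Lasso. For that purpose we need the exact error, in a regime where the signal is hard enough for the methods to differ.

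In this paper we compute that error. Let $L_t$ and $R_t$ be the training and generalization errors after $t$ rounds. Theorem 1 shows that, uniformly in $t$,
$$R_t=L_t+\frac{2}{2-\nu}\,(\theta_*^2-L_t)_++o_P(1).\tag{1}$$
The number $\theta_*^2$ is the error of optimally stopped boosting. We obtain it explicitly from the signal, the feature correlations and $\nu$. Corollary 1 turns it into a sharp sample complexity, and Theorem 2 compares it with the error of Lasso.

Section 2 introduces the two errors and the population version of boosting. Section 3 states the results and relates them to the literature. Section 4 works out three examples, and Section 5 discusses the scope of the results. Appendix 1 has the proofs, and Appendix 2 summarizes the algorithm.

## 2 Boosting, generalization error and the population path

### 2.1 Training error and generalization error

Let $x_1,\dots,x_p$ be independent standard Gaussian vectors in $\mathbb R^d$, and let
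$$y=\sum_{g=1}^p\langle\beta_g,x_g\rangle+\sigma e,$$
where $e$ is an independent standard Gaussian variable. Let $V=-V$ be a finite set of unit vectors spanning $\mathbb R^d$. The features in group $g$ are $\langle v,x_g\rangle$, $v\in V$. Two of them have correlation $\langle v,v'\rangle$, so any within-group correlation matrix can be represented. The case $d=1$ gives $p$ uncorrelated features.

We collect $n$ independent observations, **divided by $\sqrt n$**, in $X=[X_1,\dots,X_p]$ and $Y$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ for other Euclidean and operator norms. We also put $\|w\|_V=\max_{v\in V}\langle v,w\rangle$.

**Definition 1.** For $b\in(\mathbb R^d)^p$, the **training error** is $L(b)=\|Y-Xb\|^2$. The **generalization error** is the mean squared error on a new observation, $R(b)=\sigma^2+\|\beta-b\|^2$.

Boosting starts from $b_0=0$. Given the residual $r_t=Y-Xb_t$, it selects $(g_t,v_t)$ to maximize $\langle X_gv,r_t\rangle/\|X_gv\|$. It then adds $\alpha_tv_t$ to block $g_t$, where
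$$\alpha_t=\nu\,\langle X_{g_t}v_t,r_t\rangle/\|X_{g_t}v_t\|^2 .$$
With $L_t=L(b_t)$ and $R_t=R(b_t)$, we have
$$L_t-L_{t+1}=(2/\nu-1)\,\alpha_t^2\,\|X_{g_t}v_t\|^2.\tag{2}$$
We call $\sum\alpha_t^2$, taken over a set of rounds, the **energy** of that set.

### 2.2 Boosting in the population

In the population, groups do not interact. One round changes the unexplained part $w$ of a block to
$$\Phi(w)=w-\nu\|w\|_V\,v(w),\qquad v(w)\in\arg\max_{v\in V}\langle v,w\rangle .$$
The iterates shrink geometrically. We call $w$ **tie-free** if the maximizer is unique at every nonzero iterate. When $d=1$, every $w$ is tie-free.

**Definition 2.** For $\theta>0$, $\Phi_\theta(w)$ is the first of $w,\Phi(w),\Phi^2(w),\dots$ with $\|\cdot\|_V\le\theta$.

Spurious correlations will turn out to have size $N^{-1/2}$, and we measure coefficients on that scale:
$$N=\frac{n}{2\log(p/n)},\qquad w_g=\sqrt N\beta_g,\qquad \mu_n=\sum_g|\beta_g|^2\,\delta_{w_g}.$$
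Given a limit $\mu$ of $\mu_n$, define
$$\mathcal E(\theta)=\sigma^2+\int\frac{|\Phi_\theta(w)|^2}{|w|^2}\,\mu(dw),\qquad \theta_*=\sup\{\theta>0:\mathcal E(\theta)\ge\theta^2\}.\tag{3}$$
The ratio is $1$ at $w=0$, and $\sup\emptyset=0$. Thus $\mathcal E(\theta)$ is the error of population boosting stopped at correlation $\theta/\sqrt N$. It is bounded, nondecreasing and right-continuous. In particular, $\mathcal E(\theta_*)=\theta_*^2$ whenever $\theta_*>0$.

## 3 Generalization error and sample complexity of boosting

The proof has two parts. First, a counting argument shows that a spuriously selected feature is aligned with the residual that selected it and has no other significant alignment with the past. Second, fitting such a feature therefore multiplies all earlier correlations by a common factor, which is smaller than the factor by which the residual norm falls. Once spurious features begin to enter, the remaining signal stops being selected.

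### Assumptions and main results

- **A1** As $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$. The quantities $d$, $V$, $\nu\in(0,1]$ and $\sigma\ge0$ are fixed.
- **A2** $\|\beta\|$ is bounded, and $\mu_n$ converges vaguely on $\mathbb R^d$ to $\mu$.
- **A3** $\mu$-almost every $w$ is tie-free.
- **A4** Either $\theta_*=0$, or $\mathcal E(\theta)>\theta^2$ along some sequence $\theta\uparrow\theta_*$.

Under A1, $N\to\infty$ and $N=o(n)$. A2 imposes no sparsity, because every bounded sequence of signals has a subsequence that satisfies it. A3 makes the population path well defined. A4 excludes the case in which $\mathcal E(\theta)$ only touches $\theta^2$ at $\theta_*$.

We first show that the population path is stable. An **$\varepsilon$-orbit** is a finite sequence with steps $u_{k+1}=u_k-h_kv_k$, where
$$v_k\in V,\qquad \langle v_k,u_k\rangle\ge\|u_k\|_V-\varepsilon,\qquad |h_k-\nu\langle v_k,u_k\rangle|\le\varepsilon .$$

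**Lemma 1.** *Assume A1–A3, and let $\theta>0$ and $\varepsilon_n\to0$. For each $n$, take $u\in(\mathbb R^d)^p$. Suppose that, for all but $o(N)$ groups, $\sqrt Nu_g$ is the end point of an $\varepsilon_n$-orbit from $w_g$, and that $O(N)$ of these orbits contain a step.*

*(i) If, for a fixed $\theta'>\theta$, all their steps start at points with $\|\cdot\|_V\ge\theta'$, then $\sigma^2+\|u\|^2\ge\mathcal E(\theta)-o(1)$.*

*(ii) If $\sum_g(\|u_g\|_V-\theta'/\sqrt N)_+^2\to0$ for a fixed $\theta'<\theta$, then $\sigma^2+\|u\|^2\le\mathcal E(\theta)+o(1)$.*

Next we merge the very weak coefficients with the noise. Put $a_n=(N/n)^{1/4}$ and $A=\{g:|w_g|>a_n\}$. Then $|A|=o(n)$, and $\|\beta_S\|=o(1)$ for every $S\subset A^c$ of size $O(N)$. Take an independent $\zeta\sim\mathcal N(0,I_n/n)$ and define
$$\beta_0=(\sigma^2+\|\beta_{A^c}\|^2+a_n)^{1/2},\qquad X_0=(Y-X_A\beta_A+\sqrt{a_n}\,\zeta)/\beta_0 .$$
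We regard $X_0$ as a one-column group that is never selected. With $\bar A=A\cup\{0\}$,
$$Y=X_{\bar A}\beta_{\bar A}-\sqrt{a_n}\,\zeta.\tag{4}$$

**Lemma 2.** *Under A1 and A2, there are events of probability tending to one on which $\|\zeta\|\le2$ and the following hold for all fixed $T$ and $M$. The $o(1)$ terms are uniform.*

*(a) $\|X_S^\top X_S-I\|\le C_T(|S|/N)^{1/4}$ for all $S\subset\{1,\dots,p\}$ with $|S|\le TN$.*

*(b) $\|X_{\bar A\cup S}^\top X_{\bar A\cup S}-I\|\le C_T(|S|/N)^{1/4}+o(1)$ for all $S\subset A^c$ with $|S|\le TN$.*

*(c) $\max_{g\ge1}\|X_g^\top r\|_V\ge(1-o(1))\|r\|/\sqrt N$ for all $r\in\mathbb R^n$.*

*(d) Let $S_1,\dots,S_M\subset A^c$ be disjoint, of total size $k\le TN$, and put $O_l=\bar A\cup S_1\cup\dots\cup S_{l-1}$. There are orthogonal projections $P_l$ with $\|(I-P_l)X_{O_l}\|=o(1)$ such that*
$$\sum_l\|P_lX_{S_l}Q_l\|_F^2\le k/N+o(1)$$
*whenever each $Q_l$ consists of at most two orthonormal columns.*

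Until Theorem 1 is proved, we fix any sequence of samples in these events and argue deterministically. We also fix $\ell>0$ and let $\bar t$ be the first $t$ with $L_t\le\ell$. Constants $c,C>0$ may depend on $\ell$ but not on $n$. Put $c_g(t)=X_g^\top r_t$ and $\lambda_t=\sqrt{L_t/N}$. By (a) and (c),
$$\langle v_t,c_{g_t}(t)\rangle\ge(1-o(1))\max_{g\ge1}\|c_g(t)\|_V\ge(1-o(1))\lambda_t,\qquad \alpha_t=(\nu+o(1))\langle v_t,c_{g_t}(t)\rangle.\tag{5}$$
Hence $|c_{g_t}(t)|\le C\alpha_t$, and $\alpha_t\ge c/\sqrt N$ for $t<\bar t$. A set of such rounds with energy $x$ has at most $CNx$ members and satisfies $\sum\alpha_t\le C\sqrt Nx$. By (2), the total energy is bounded.

The next lemma controls the interference on each group at the round in which it is selected.

**Lemma 3.** *Let $I$ be an interval of $m$ rounds. Suppose that, on $I$, $z_{t+1}-z_t$ is supported on block $g_t$ and $\|z_t-z_s\|^2\le C_1^2\sum_{s\le i<t}\alpha_i^2$. Let $H$ be a matrix whose submatrices on at most $k$ selected row groups and $k$ selected column groups have norm at most $h(k)$. Let $\mathcal P$ be a set of pairs $s\le t$ in $I$, each with $s=\min I$ or $g_s=g_t$, such that pairs with the same $g_t$ have disjoint intervals $[s,t)$. Then*
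$$\Big(\sum_{(s,t)\in\mathcal P}|(H(z_t-z_s))_{g_t}|^2\Big)^{1/2}\le\sqrt2\,C_1\Big(\sum_{i\in I}\alpha_i^2\Big)^{1/2}\sum_{j\ge0:\,2^j\le m}h(2^{j+1}).$$

**Proposition 1.** *We have $L_{t+1}\le(1-\nu/(2N))L_t$, so $\bar t=O(N)$. There is a constant $C_0$, independent of $\ell$, such that $\|b_{t'}-b_t\|\le C_0\sqrt{L_t}$ for all $t'\ge t$. Moreover,*
$$\|b_t-b_s\|^2\le C\sum_{s\le i<t}\alpha_i^2\qquad(s\le t\le\bar t).\tag{6}$$

Call a round $t<\bar t$ **fresh** if $g_t\notin A$ and $g_t$ has not been selected before. Let $S$ be the set of groups selected in fresh rounds, and put $U=\bar A\cup S$. A group is **old** at $t$ if it lies in $\bar A$ or was selected before $t$.

**Proposition 2.** *The fresh rounds can be divided into **regular** and **irregular** rounds with the following properties.*

*(i) The irregular rounds have energy $o(1)$. Uniformly over regular rounds, $c_{g_t}(t)=\lambda_tv_t+o(N^{-1/2})$.*

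*(ii) For $t$ regular and $g$ old at $t$, put*
$$K_{g,g_t}=K_{g_t,g}^\top=c_g(t)v_t^\top/\sqrt{NL_t},$$
*and set all other blocks of $K$ to zero. Then $X_U^\top X_U=I+K+D$ with $\|D\|=o(1)$.*

By (5) and (i), $\max_{g\ge1}\|c_g(t)\|_V\le(1+o(1))\lambda_t$ in regular rounds. Also $\|c_U(t)\|\le C$ by Lemma 2(b). Therefore
$$\|K_{g,g'}\|\le C/N,\qquad \|K_{U,g'}\|\le C/\sqrt N\qquad(g,g'\ne0).\tag{7}$$

Proposition 2 determines the path, which gives our main result.

**Theorem 1.** *Under A1–A4, in probability,*
$$\sup_{t\ge0}\Big|R_t-L_t-\frac2{2-\nu}(\theta_*^2-L_t)_+\Big|\to0\qquad\text{and}\qquad\inf_tR_t\to\theta_*^2 .$$
*The bound $\inf_tR_t\le\theta_*^2+o_P(1)$ holds without A4.*

The two errors thus agree until they reach $\theta_*^2$. Never stopping multiplies this best error by $2/(2-\nu)$. In the noiseless case, the theorem gives a sharp threshold.

**Corollary 1.** *Let $\sigma=0$, $s\to\infty$, $p/s\to\infty$ and $n/(2s\log(p/s))\to\delta\in(0,\infty)$. Suppose $\|\beta\|$ is bounded, $\beta$ has $s$ nonzero blocks, and the empirical law of the nonzero $\sqrt s\beta_g$ converges weakly to that of an almost surely tie-free vector $W$. Put*
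$$\Gamma_\nu=\sup_{\tau>0}\ \tau^{-2}\,\mathbb E|\Phi_\tau(W)|^2 .$$
*If $\delta>\Gamma_\nu$, then $\lim_{t\to\infty}R_t$ tends to zero in probability. For all but countably many $\delta<\Gamma_\nu$, $\inf_tR_t$ tends in probability to a positive constant.*

We can also compare boosting with Lasso, allowing Lasso to choose its penalty with knowledge of $\beta$.

**Theorem 2.** *Assume A1 with $d=1$ and $\sigma>0$. Let $R_{\rm Lasso}$ be the infimum of $R(\hat b)$ over all $\chi>0$ and all minimizers $\hat b$ of $L(b)+\chi\|b\|_1$. For every sequence of signals of bounded norm,*
$$\inf_tR_t\le R_{\rm Lasso}+o_P(1).$$
*Under A2, let $\theta_L$ be the positive root of $\theta^2=\sigma^2+\int\min(1,\theta^2/w^2)\,\mu(dw)$. Then $R_{\rm Lasso}\ge\theta_L^2-o_P(1)$ and $\theta_*\le\theta_L$. The last inequality is strict if the restriction of $\mu$ to $\{|w|>\theta_L\}$ is nonzero and has no atoms.*

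### Relation to previous work

The closest result we know is Theorem A.8 of *Small Steps or Many Trees?* (2026). It treats componentwise boosting at learning rate one on a sparse isotropic mixture. There, no signal is fitted after the first noise round, so the best accuracy is that of matching pursuit on the signal features stopped at the noise threshold. Theorem 1 establishes this mechanism in regression for every fixed learning rate, for correlated groups, and for dense signals. It also gives the error at all later rounds. Shrinkage and correlation allow a group to be selected many times, and much of our proof concerns these repeats.

Other precise results concern vanishing steps or minimum-$\ell_1$ solutions. Liang and Sur (2022) study the maximum-$\ell_1$-margin limit of boosting in classification. Wang et al. (2022) find the error of basis pursuit for sparse signals, and Su et al. (2026) study the same interpolator in connection with continuous-time boosting. The equation for $\theta_L$ is a sparse-limit analogue of the Lasso fixed point of Bayati and Montanari (2012).

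For noiseless recovery, Donoho and Tanner (2009) obtain the threshold $2s\log(p/n)$ for basis pursuit, which corresponds to $\Gamma=1$. Fletcher and Rangan (2012) show that $2s\log(p-s)$ observations suffice for orthogonal matching pursuit, which refits all selected coefficients in each round. Corollary 1 concerns the algorithm without refitting and gives both sides of the threshold.

## 4 Examples

Table 1 evaluates Corollary 1 in three cases.

**Table 1.** Boosting needs $n\sim2\Gamma_\nu s\log(p/s)$ noiseless observations.

| Features | Active block $W$ | $\Gamma_\nu$ |
|---|---|---|
| uncorrelated | $\pm1$ | $1$ |
| uncorrelated | uniform on $[-1,1]$ | $1-\nu+\nu^2/3$ |
| pairs with correlation $\rho\in(1/2,1)$ | $h_1v_1+h_2v_2$, $h_1>h_2>0$ | $1/(1-\rho^2)$ if $\nu=1$; at most $2/(1+\rho)$ if $\nu\le1/(1+\rho)$ |

When $d=1$, we have $|\Phi_\tau(w)|\le\tau$, so $\Gamma_\nu\le1$. Taking $\tau=1$ gives the first row. Also, $\nu=1$ minimizes $|\Phi_\tau(w)|$ for every $w$ and $\tau$. It therefore minimizes $\theta_*$ for every signal and noise level.

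In the second row, $\tau^{-2}\mathbb E\Phi_\tau(W)^2$ is the average of $\Phi_1(x)^2$ over $[0,1/\tau]$. The average over $[0,1]$ is $1/3$, which settles the case $\nu=1$. Otherwise put $q=1-\nu$. On each interval $(q^{1-k},q^{-k}]$, $k\ge1$, the function is increasing and has average $(1+q+q^2)/3$. This value is therefore the supremum. In particular, matching pursuit needs a third as many observations as basis pursuit.

In the third row, $V=\{\pm v_1,\pm v_2\}$ and $\langle v_1,v_2\rangle=\rho$. A step replaces the larger coefficient $h_1$ by $h_1-\nu(h_1+\rho h_2)$. If $\nu\le1/(1+\rho)$, the iterates stay in the cone generated by $v_1$ and $v_2$, where $|w|^2/\|w\|_V^2\le2/(1+\rho)$. For such $\nu$, each linear branch of $\Phi$ is invertible, so $W$ is tie-free for all but countably many ratios $h_1/h_2$.

If instead $\nu=1$, every iterate after $W$ is orthogonal to $v_1$ or $v_2$, and $|w|^2/\|w\|_V^2=1/(1-\rho^2)$. The full step leaves a residual that is only weakly correlated with either feature. Moving from $\nu=1$ to $\nu=1/2$ thus divides the required sample size by at least $1/(2(1-\rho))$. The factor is five at $\rho=0.9$.

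## 5 Conclusion

Optimally stopped boosting attains the error that population boosting has when its correlations fall to the spurious level $\sqrt{2L_t\log(p/n)/n}$. The learning rate matters through the amount of signal left at that point. Full steps are best for uncorrelated features, while shrinkage can be arbitrarily more efficient for correlated ones.

The results are first-order limits for Gaussian groups of fixed size and a fixed learning rate. Recovery in Corollary 1 means vanishing error, not exact equality at finite $n$. When A4 fails, we prove only the upper bound on the best error. General covariance matrices would require a replacement for Lemma 1 and an extension of Proposition 2.

## Appendix 1

We use two published results.

**(G1)** (Davidson and Szarek, 2001.) Let an $n\times m$ matrix, $m\le n$, have independent $\mathcal N(0,1/n)$ entries. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $(\sqrt m+x)/\sqrt n$ of $1$.

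**(G2)** (Gordon, 1985; Thrampoulidis et al., 2015.) Let the matrix $G$ and the vectors $\xi,\xi'$ have independent standard Gaussian entries. For compact sets $\mathcal X,\mathcal Y$ and real $a$,
$$\mathbb P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}y^\top Gx<a\Big)\le2\,\mathbb P\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \|x\|\langle\xi,y\rangle+\|y\|\langle\xi',x\rangle\le a\Big).$$

*Proof.* **Lemma 1.** Since $\|u\|_V\ge c|u|$, the steps of an $\varepsilon$-orbit satisfy $|u_{k+1}|\le\kappa|u_k|+C\varepsilon$ for a constant $\kappa<1$. Hence no point exceeds an earlier point in norm by more than $C\varepsilon$. If $\varepsilon\to0$ and the starting points converge to a tie-free $w$, induction shows that the $k$th points converge to $\Phi^k(w)$. Let $k(w)$ be the index at which $\Phi_\theta(w)$ is reached.

Fix a small $\eta>0$ with $\mu(|w|=1/\eta)=0$. On the ball $|w|\le1/\eta$, $\mu_n$ converges weakly to $\mu$, even after deleting $o(N)$ groups. The groups in this ball with $w_g\neq0$ contribute to $\|u\|^2$ the $\mu_n$-integral of the ratio $N|u_g|^2/|w_g|^2$. By Skorokhod's representation and Fatou's lemma, it suffices to bound this ratio along sequences $w_g\to w$ with $w$ tie-free.

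(i) If $w=0$, the orbit eventually has no step and the ratio is $1$. Otherwise it eventually has at most $k(w)$ steps, so its end point has norm at least $|\Phi_\theta(w)|-o(1)$. Now let $\eta\to0$.

(ii) Choose $\theta''\in(\theta',\theta)$. Discard three sets of groups:

- the $o(N)$ groups that have no orbit or have $\sqrt N\|u_g\|_V>\theta''$;
- the $O(\eta^2N)$ groups with $|w_g|>1/\eta$;
- the $O(N)$ groups with $|w_g|<\eta$ whose orbit has a step.

Together they contribute $O(\eta^2)+o(1)$ to $\|u\|^2$. For the other groups the ratio is bounded, and it equals $1$ near zero. If $w\ne0$, the orbit eventually has at least $k(w)$ steps, so its end point has norm at most $|\Phi_\theta(w)|+o(1)$. Again let $\eta\to0$. ∎

*Proof.* **Lemma 2.** It suffices to treat fixed $T,M$ and then diagonalize. Since $\log(ep/N)=(1+o(1))n/(2N)$, for $1\le k\le TN$ we have
$$k\log(ep/k)\le(1+o(1))\frac{kn}{2N}+k\log(N/k).\tag{8}$$
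The right side is at most $C_Tn\sqrt{k/N}$. It is also at most $kn/(2N)+o(n)$. Part (a) follows from (G1) with $x^2=4k\log(ep/k)$ and a union bound.

Let $f=\beta_{A^c}/\beta_0$, let $\zeta'$ be an independent copy of $\zeta$, and put $X'=X_{A^c}+(\zeta'-X_0)f^\top$. Computing covariances shows that $X'$ has independent $\mathcal N(0,1/n)$ entries and is independent of $X_{\bar A}$. With probability tending to one,
$$\|X_S-X'_S\|\le3\|f_S\|\le3\sqrt{Ta_n}\qquad(S\subset A^c,\ |S|\le TN).$$
We may therefore prove (b) and (d) for $X'$. Part (b) follows as (a) does, since $X_{\bar A}$ adds $o(n)$ fixed independent Gaussian columns.

For (d), let $P_l$ project onto the span of $X_{\bar A},X'_{S_1},\dots,X'_{S_{l-1}}$. For fixed sets and fixed $Q_l$, successive conditioning shows that $n\sum_l\|P_lX'_{S_l}Q_l\|_F^2$ is chi-square with $m=o(n)$ degrees of freedom. It exceeds $(\sqrt m+x)^2$ with probability at most $e^{-x^2/2}$.

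By (8), the number of choices of the sets is at most $\binom pkM^k\le\exp(kn/(2N)+o(n))$. The $Q_l$ have $O(N)$ entries in total, so they admit a net of size $e^{o(n)}$ with mesh tending to zero. A union bound with a suitable $x^2=kn/N+o(n)$ proves (d) on the net. Part (a) extends it to all $Q_l$.

Part (c) is a sharp form of the $\ell_1$-quotient property (see Wojtaszczyk, 2010). Fix $v\in V$ and let $G$ have rows $\sqrt n(X_gv)^\top$. Apply (G2) with $\mathcal X$ the unit sphere of $\mathbb R^n$ and $\mathcal Y$ the set of vectors with exactly $n$ nonzero entries, each $\pm n^{-1/2}$. The $n$th largest of $p$ absolute Gaussian variables is $(1+o_P(1))\sqrt{2\log(p/n)}$. The auxiliary value $\max_y\langle\xi,y\rangle-\|\xi'\|$ is therefore at least $(1-o_P(1))n/\sqrt N$. Finally, $y^\top Gr\le n\max_g\|X_g^\top r\|_V$. ∎

*Proof.* **Lemma 3.** We use the dyadic decomposition of the Rademacher–Menshov inequality. Shift time so that $\min I=0$. Each $[s,t)$ is the union of its maximal dyadic subintervals, with at most two of each length.

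Suppose a dyadic interval $J$ of length $k$ is used by $[s,t)$. Its parent is not contained in $[s,t)$. So the parent contains $t$, or it contains $s$ and $s>0$. In both cases $g_t$ is one of the at most $2k$ groups selected during the parent. Each group uses $J$ at most once, and the increment of $z$ over $J$ involves at most $k$ groups.

The squared contributions of $J$ therefore sum to at most $h(2k)^2C_1^2\sum_{i\in J}\alpha_i^2$. Sum over the intervals of length $k$, and apply Minkowski's inequality across lengths. ∎

*Proof.* **Proposition 1.** Equations (2) and (5) give the geometric decay. They also give $\sqrt{L_t}-\sqrt{L_{t+1}}\ge\alpha_t/(3\sqrt N)$, so $\sum_{i\ge t}\alpha_i\le3\sqrt{NL_t}$.

We next use an argument of Candès et al. (2006). Sort the blocks of a vector $z$ by decreasing norm and cut them into batches $z^0,z^1,\dots$ of size $k=\lfloor c_0N\rfloor$, with $c_0$ small. Then $\sum_{j\ge1}\|z^j\|\le k^{-1/2}\sum_g|z_g|$. By Lemma 2(a), $\|z^0\|\le2\|Xz\|+4\sum_{j\ge1}\|z^j\|$. For $z=b_{t'}-b_t$ we have $\|Xz\|\le2\sqrt{L_t}$, which proves the second claim.

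For (6), let $C_1$ be the largest value of $\|b_t-b_s\|/(\sum_{s\le i<t}\alpha_i^2)^{1/2}$ over $s<t\le\bar t$ with $t-s\le c_0N$. Put $H=X^\top X-I$. If $g$ is selected in $[s,t)$, first in round $i$ and last in round $j$, then
$$(b_t-b_s)_g=\alpha_jv_j+c_g(i)-c_g(j)-(H(b_j-b_i))_g .$$
The first three terms are bounded by $C(\alpha_i+\alpha_j)$. Lemma 3 applies to the last with $h(k)=C(k/N)^{1/4}$. Hence $C_1\le C+Cc_0^{1/4}C_1$, which bounds $C_1$ when $c_0$ is small. A longer interval splits into a bounded number of short ones. ∎

*Proof.* **Proposition 2.** Cut $[0,\bar t)$ into at most $M$ intervals $I_l$ of length at most $CN/M$. Let $s_l$ be the first round of $I_l$, let $E_l$ be its energy, and let $F_l$ be its set of fresh rounds. Put $S_l=\{g_t:t\in F_l\}$ and $q_t=r_t/\|r_t\|$. Write $o_M(1)$ for a term that vanishes as $n\to\infty$ and then $M\to\infty$.

By (6) and Lemma 2(a), $\|r_t-r_{s_l}\|^2\le CE_l$ for $t\in I_l$. Since $L_t>\ell$,
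$$\sum_l\sum_{t\in F_l}\Big((\lambda_t-\lambda_{s_l})^2+\frac{\|q_t-q_{s_l}\|^2}N\Big)\le\frac CM.\tag{9}$$
A block is unchanged before its fresh round. Lemma 3, applied on each $I_l$ with $H=X^\top X-I$, therefore gives
$$\sum_l\sum_{t\in F_l}|c_{g_t}(t)-c_{g_t}(s_l)|^2=o_M(1).\tag{10}$$
Let $f_l$ be the vector on $S_l$ with blocks $v_t/\sqrt N$, $t\in F_l$, so that $\sum_l\|f_l\|^2=|S|/N$. From (5), (9) and (10),
$$\sum_lq_{s_l}^\top X_{S_l}f_l\ge|S|/N-o_M(1).$$

Take $P_l$ from Lemma 2(d) and put $B_l=P_lX_{S_l}$. By (4) and (6), $\|(I-P_l)q_{s_l}\|=o(1)$. For nonempty $S_l$, let the first column of $Q_l$ be $f_l/\|f_l\|$. Let the second, when the dimension permits, maximize $\|B_lx\|$ over unit vectors $x\perp f_l$. Splitting a unit vector along $f_l$ and its complement gives
$$\|B_l-q_{s_l}f_l^\top\|^2\le\|B_lQ_l\|_F^2-2q_{s_l}^\top B_lf_l+\|f_l\|^2 .$$
When we sum over $l$ and use Lemma 2(d), the terms $|S|/N$ cancel:
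$$\sum_l\|B_l-q_{s_l}f_l^\top\|^2=o_M(1).\tag{11}$$

(i) Multiply the matrices in (11) on the left by $r_{s_l}^\top$ and use (9) and (10). This shows that
$$x_n:=\sum_{t\text{ fresh}}|c_{g_t}(t)-\lambda_tv_t|^2$$
is $o_M(1)$. It does not depend on $M$, so $x_n\to0$. Call a fresh round regular if its summand is at most $\sqrt{x_n}/N$. There are at most $\sqrt{x_n}N$ irregular rounds, and their energy is at most $C(x_n+\sqrt{x_n})$.

(ii) Partition $D$ according to $\bar A,S_1,\dots,S_M$. Its diagonal blocks have norm $o_M(1)$ by Lemma 2(a), Lemma 2(b) and (7), the last of which uses only (i).

Above the diagonal, $K_{O_l,S_l}=X_{O_l}^\top Z_l$, where $Z_l$ has block $q_tv_t^\top/\sqrt N$ for regular $t\in F_l$ and zero for irregular $t$. By (9) and (i), $\sum_l\|Z_l-q_{s_l}f_l^\top\|_F^2=o_M(1)$. Also
$$\|D_{O_l,S_l}\|\le\|X_{O_l}\|\,\|B_l-Z_l\|+o(1).$$
Hence $\sum_l\|D_{O_l,S_l}\|^2=o_M(1)$ by (11). This sum bounds the squared norm of the part of $D$ above the diagonal. Since $D$ is symmetric and does not depend on $M$, $\|D\|\to0$. ∎

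*Proof.* **Theorem 1.** We pass to subsequences when convenient. Let $t_*$ be the first regular round, or $\bar t$ if there is none. Call a round in $[t_*,\bar t)$ **late** if it is not fresh. The main task is to show that the late rounds have energy $o(1)$.

*Step 1: removing the common factor.* Put $\phi_0=1$. Let $\phi_{t+1}=\phi_t(1-\alpha_t/\sqrt{NL_t})$ for regular $t$, and $\phi_{t+1}=\phi_t$ otherwise. Define $\Lambda_t=L_t/\phi_t^2$.

A regular round multiplies $\phi^2$ by $1-(2\nu+o(1))/N$ and $L$ by $1-(2\nu-\nu^2+o(1))/N$. Thus $c\le\phi_t\le1$, and $\Lambda$ increases in regular rounds. In any other round, $\Lambda$ falls by at most $C\alpha_t^2$.

Let $z_t=\sum_{i<t}(b_{i+1}-b_i)/\phi_{i+1}$, and let $z'_t$ be the same sum over late rounds. Put $\gamma_g(t)=c_g(t)/\phi_t$, except that $\gamma_g(t)=c_g(t)/\phi_{t+1}$ in the fresh round of $g$.

Consider the update
$$c_U(t+1)=c_U(t)-(I+K+D)(b_{t+1}-b_t).$$
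For an old group, the $K$ term in a regular round is exactly absorbed by $\phi$. It vanishes in irregular rounds and in all rounds before $t_*$. Also, $K$ has zero diagonal blocks. Hence, if $g$ is old or fresh at $s$, then for $s\le t\le\bar t$,
$$\gamma_g(t)=\gamma_g(s)-(z_t-z_s)_g-(D(z_t-z_s))_g-(K(z'_t-z'_s))_g.\tag{12}$$

Since $1/\phi_t$ is monotone and bounded, summation by parts shows that $z$ also satisfies (6). By Lemma 2(a) and (7), Lemma 3 applies to $D$ with
$$h(k)=\min\{\|D\|,C(k/N)^{1/4}\}\le C\|D\|^{1/2}(k/N)^{1/8}.$$
Therefore, uniformly over the families allowed in that lemma,
$$\sum_{(s,t)\in\mathcal P}|(D(z_t-z_s))_{g_t}|^2=o(1).\tag{13}$$

For a late round $t$, let $s(t)$ be the last round in $[t_*,t)$ that selected $g_t$, or $t_*$ if there is none. Put $e_t=(D(z_t-z_{s(t)}))_{g_t}$ and
$$\omega=\frac1n+\sum_{t\text{ late}}|e_t|^2+\sum_{t\text{ irregular}}\alpha_t^2=o(1).$$
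Let $\varrho(t)$ be the energy of the late rounds before $t$ that select groups outside $A$. Let $t^\circ$ be the largest $t\in[t_*,\bar t]$ with $\varrho(t)\le\sqrt\omega$. We will show that $t^\circ=\bar t$.

*Step 2: the groups in $A$ follow orbits.* Put $u_g(t)=\beta_g-(z_t)_g$ for $g\in A$, and $u_g(t)=\beta_g$ otherwise. By (4) and Lemma 2(b), $\|c_{\bar A}(0)-\beta_{\bar A}\|=o(1)$.

Since $K$ vanishes on $\bar A\times\bar A$, (7) shows that for $t\le t^\circ$ the last term of (12) is $O(\sqrt{\omega/N})$ for each $g\in A$. Its total norm on $\bar A$ is $O(\sqrt\omega)$. Taking $s=0$ in (12) gives
$$\max_{t\le t^\circ}\|\gamma_{\bar A}(t)-u_{\bar A}(t)\|=o(1).\tag{14}$$

Now consider the rounds $t<t^\circ$ in which a group of $A$ is selected for the $k$th time. By (12) and (13) with $s=0$, the sum of $|\gamma_{g_t}(t)-u_{g_t}(t)|^2$ over these rounds is $o(1)$, uniformly in $k$. Only $O(N/m)$ groups are selected more than $m$ times. The $o(1)$ relative errors in (5) also have total square $o(1)$, because $\sum_t|\gamma_{g_t}(t)|^2\le C$.

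Letting $m\to\infty$ and $\varepsilon_n\to0$ slowly, we find that all but $o(N)$ groups in $A$ are **good** in the following sense. Up to $t^\circ$, the vector $\sqrt Nu_g$ follows an $\varepsilon_n$-orbit, and a step in round $t$ starts at a point with $\|\cdot\|_V\ge\sqrt{\Lambda_t}-o(1)$. Define
$$F(t)=\beta_0^2+\sum_{g\text{ good}}|u_g(t)|^2 .$$
Each selection of a good group lowers $F$ by at least $c/N$, and other rounds leave it unchanged. Since $L_t\ge\|c_{\bar A}(t)\|^2/\|X_{\bar A}\|^2$, (14) gives
$$\Lambda_t\ge F(t)-o(1)\qquad(t\le t^\circ).\tag{15}$$

*Step 3: the path up to $t_*$.* All fresh rounds before $t_*$ are irregular, so they select a set $S_*$ of size $o(N)$. By (4) and Lemma 2(b),
$$R_t=L_t+o(1)\qquad(t\le t_*).\tag{16}$$

Suppose $t_*<\bar t$ and $L_{t_*}\to x^2$, where $x\ge\sqrt\ell$. Since $t_*$ is regular, $\|c_g(t_*)\|_V\le(x+o(1))/\sqrt N$ for all $g\ge1$. Thus $\|c_{S_*}(t_*)\|=o(1)$, and Lemma 2(b) gives $\|(b_{t_*})_{S_*}\|=o(1)$. As $\phi_{t_*}=1$, it follows that
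$$L_{t_*}=\sigma^2+\sum_{g\ge1}|u_g(t_*)|^2+o(1).$$
By (14) and Lemma 1(ii), $x^2\le\mathcal E(\theta)$ for every $\theta>x$. Right-continuity gives $x^2\le\mathcal E(x)$, so
$$L_{t_*}\le\theta_*^2+o(1)\qquad\text{if }t_*<\bar t.\tag{17}$$
If $t_*=\bar t$, then $R_{t_*}\le\ell+o(1)$. Since $\ell$ is arbitrary, we have proved $\inf_tR_t\le\theta_*^2+o(1)$ without A4.

*Step 4: the lower bound.* Suppose $\mathcal E(\theta)>\theta^2$, and choose $\theta<\theta'<\theta''<\sqrt{\mathcal E(\theta)}$. Suppose there is a first $t\le t^\circ$ with $\Lambda_t<\theta''^2$. Every earlier step of a good group then starts at a point with $\|\cdot\|_V\ge\theta'$. Apply Lemma 1(i), with the other groups of $A$ set to zero. It gives $F(t)\ge\mathcal E(\theta)-o(1)$, contradicting (15).

So there is no such $t$, and Lemma 1(i) applies at $t^\circ$. By A4,
$$\Lambda_t+o(1)\ge F(t)\ge F(t^\circ)\ge\theta_*^2-o(1)\qquad(t\le t^\circ).\tag{18}$$
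The last inequality is trivial when $\theta_*=0$. Together with (16), this proves (1) for $t\le t_*$. In Steps 5 and 6 we may assume $t_*<\bar t$, so that $L_{t_*}=\theta_*^2+o(1)$.

*Step 5: late rounds are negligible.* We first derive a general bound. Consider the late rounds, up to some time, that select groups in a set $B$. Suppose that in these rounds the last term of (12), with $g=g_t$ and $s=s(t)$, is uniformly $o(N^{-1/2})$. That term is then negligible compared with $|\gamma_g(t)|\ge c/\sqrt N$.

If $g$ was selected at $s$, (5) shows that $|\gamma_g(s)-(z_t-z_s)_g|\le\kappa|\gamma_g(s)|$ for a constant $\kappa<1$. Hence
$$|\gamma_g(t)|\le\kappa'|\gamma_g(s)|+2|e_t|$$
for a constant $\kappa'<1$. If $g$ was not selected at $s$, then $s=t_*$ and the same bound holds with $2$ in place of $\kappa'$.

Each group's recursion starts at $t_*$ or at its fresh round. The starting value is $O(N^{-1/2})$ unless that round is irregular. Summing the squares of these geometric recursions shows that the rounds considered have energy at most
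$$C(|B|/N+\omega).\tag{19}$$

We apply (19) first to the groups of $A$ selected in $[t_*,t^\circ)$. The condition on the last term of (12) was checked in Step 2. By (15), (17) and (18), $F(t_*)-F(t^\circ)=o(1)$. So only $o(N)$ good groups are selected in this interval, and $|B|=o(N)$. These rounds therefore have energy $o(1)$.

It follows that all late rounds before $t^\circ$ have total energy $o(1)$. By (7), the last term of (12) is $o(N^{-1/2})$ for every $g\ne0$ and $t\le t^\circ$. By Step 1, $\Lambda_t\ge\Lambda_s-o(1)$ for $t_*\le s\le t\le t^\circ$.

Now suppose that $g\notin A$ is selected in a regular round $s$ and next in a late round $t\le t^\circ$. Proposition 2(i) and (12) give
$$\gamma_g(t)=(1-\nu)\sqrt{\Lambda_s/N}\,v_s-e_t+o(N^{-1/2}).$$
But (5) requires $\|\gamma_g(t)\|_V\ge(1-o(1))\sqrt{\Lambda_t/N}$. Therefore $|e_t|\ge\frac\nu2\sqrt{\ell/N}$ for large $n$. There are at most $C\omega N$ such groups, and at most $C\omega N$ groups whose fresh round is irregular.

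If $t^\circ<\bar t$, then (19), applied to the late rounds through $t^\circ$ that select groups outside $A$, gives $\varrho(t^\circ+1)\le C\omega<\sqrt\omega$. This contradicts the definition of $t^\circ$. Hence $t^\circ=\bar t$, and the late rounds have energy $o(1)$.

*Step 6: the path from $t_*$ to $\bar t$.* Let $B$ now be the set of all groups selected in late rounds, so $|B|=o(N)$. For regular $t$, put $\Delta=b_t-b_{t_*}$. Then
$$\Delta_B=c_B(t_*)-c_B(t)-(K\Delta)_B-(D\Delta)_B .$$
The first three terms are $O(N^{-1/2})$ in each block, by regularity and (7). The last has norm $o(1)$. Thus $\|\Delta_B\|=o(1)$.

Outside $B$, each nonzero block of $\Delta$ comes from a single fresh round. On these blocks $b_{t_*}$ vanishes and $\beta$ has norm $o(1)$. The rounds from $t_*$ onward that select groups in $B$ have energy $o(1)$. Using (2),
$$R_t=R_{t_*}+\sum_{t_*\le i<t}\alpha_i^2+o(1)=\theta_*^2+\frac\nu{2-\nu}(\theta_*^2-L_t)+o(1),$$
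which is (1). For any other $t\in[t_*,\bar t]$, the rounds since the last regular one have energy $o(1)$. Equations (2) and (6) extend the formula to that $t$.

*Step 7: the path after $\bar t$.* Formula (1) bounds $R_{\bar t}$ independently of $\ell$ for large $n$. By Proposition 1, both $R_t$ and $L_t$ change by $O(\sqrt\ell)$ after $\bar t$, with a constant independent of $\ell\le1$. Letting $\ell\to0$ proves (1) for all $t$. Finally, (1) implies $R_t\ge\theta_*^2-o(1)$, which matches the upper bound of Step 3. ∎

*Proof.* **Corollary 1.** The hypotheses imply A1–A3 and $N/s\to\delta$. With $\tau=\theta/\sqrt\delta$, homogeneity gives $\mathcal E(\theta)=\mathbb E|\Phi_\tau(W)|^2$. Put $G(\tau)=\tau^{-2}\mathbb E|\Phi_\tau(W)|^2$. Then $\mathcal E(\theta)\ge\theta^2$ exactly when $G(\tau)\ge\delta$. So $\theta_*=0$ if $\delta>\Gamma_\nu$, and $\theta_*>0$ if $\delta<\Gamma_\nu$.

In the second case, A4 can fail only if $\sup\{\tau:G(\tau)>\delta\}<\sup\{\tau:G(\tau)\ge\delta\}$. Such a $\delta$ is a jump of the monotone function $\delta\mapsto\sup\{\tau:G(\tau)\ge\delta\}$, and there are countably many jumps. Theorem 1 and $L_t\to0$ give both claims. ∎

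*Proof.* **Theorem 2.** By passing to subsequences we may assume A2. The right side of the equation for $\theta_L$, divided by $\theta^2$, decreases strictly and continuously from $\infty$ to $0$. So the root is unique.

Since $|\Phi_\theta(w)|\le\min(|w|,\theta)$, we have $\theta_*\le\theta_L$. Equality requires $|\Phi_{\theta_L}(w)|=\theta_L$ for $\mu$-almost every $|w|>\theta_L$, and only countably many $w$ have this property. By Theorem 1, it remains to prove the lower bound for Lasso.

We first show that, uniformly over $b$ in a bounded set,
$$\sqrt{L(b)}\ge\sqrt{R(b)}-\|b_{A^c}\|_1/\sqrt N-o_P(1).\tag{20}$$
This use of (G2) follows Koehler et al. (2021). Write $\sqrt n(Y-Xb)=Gh$, where $h=(\sigma,\beta-b)$ and $G$ is standard Gaussian. With $\mathcal Y$ the unit sphere, the auxiliary objective is $\|h\|\|\xi\|+\langle\xi',h\rangle$. Here $\|\xi\|=(1+o_P(1))\sqrt n$, and
$$-\langle\xi',h\rangle\le O_P(1)+C\|\xi'_A\|+C\big\|(|\xi'|-\sqrt{n/N})_+\big\|+\sqrt{n/N}\,\|b_{A^c}\|_1 .$$
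The second term is $o_P(\sqrt n)$ because $|A|=o(n)$. So is the third, because $p\,\mathbb E(|\xi'_1|-\sqrt{2\log(p/n)})_+^2=o(n)$. Apply (G2) to the sets $\{\sqrt{R(b)}\ge x_1,\ \|b_{A^c}\|_1\le x_2\sqrt N\}$, with $(x_1,x_2)$ on an arbitrarily fine finite grid. Since (20) is trivial for large $\|b_{A^c}\|_1/\sqrt N$, this proves it.

Let $b^\circ$ minimize $J(b)=\sqrt{R(b)}+\|b\|_1/\sqrt N$. It is the soft-thresholding of $\beta$ at $\theta_n/\sqrt N$, where
$$\theta_n^2=R(b^\circ)=\sigma^2+\sum_g\min(\beta_g^2,\theta_n^2/N).$$
Hence $\theta_n\to\theta_L$. Since $b^\circ$ is deterministic, $L(b^\circ)=R(b^\circ)+o_P(1)$.

Take any Lasso solution $\hat b$ with $R(\hat b)<R(b^\circ)$. Minimality of $J(b^\circ)$ gives $\|\hat b\|_1>\|b^\circ\|_1$, and optimality of $\hat b$ then gives $L(\hat b)<L(b^\circ)$.

By Lemma 2(c) and duality, $Y-Xb^\circ=Xz$ for some $z$ with $\|z\|_1\le(1+o(1))\sqrt{NL(b^\circ)}$. The vector $b^\circ+(1-\sqrt{L(\hat b)/L(b^\circ)})z$ has the same training error as $\hat b$, so its $\ell_1$ norm is at least $\|\hat b\|_1$. Therefore
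$$\sqrt{L(\hat b)}+\|\hat b\|_1/\sqrt N\le J(b^\circ)+o_P(1).\tag{21}$$

In particular, $\|\hat b\|_1=O_P(\sqrt N)$. Since $|\beta_g|\le a_n/\sqrt N$ outside $A$, we have $R(\hat b)\ge R(\hat b_A)-o_P(1)$. Combining this with (20) and (21) gives $J(\hat b_A)\le J(b^\circ)+o_P(1)$.

Because $\sigma>0$, $J$ is strongly convex on bounded sets, with a modulus independent of the dimension. Thus $\|\hat b_A-b^\circ\|=o_P(1)$, and $R(\hat b)\ge\theta_L^2-o_P(1)$. All these bounds are uniform in the penalty. ∎

## Appendix 2

**Least-squares boosting with learning rate $\nu$**

1. Set $b=0$ and $r=Y$.
2. Find the group $g$ and the vector $v\in V$ that maximize $\langle X_gv,r\rangle/\|X_gv\|$.
3. Compute $\alpha=\nu\langle X_gv,r\rangle/\|X_gv\|^2$.
4. Replace $b_g$ by $b_g+\alpha v$ and $r$ by $r-\alpha X_gv$, and return to 2.
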